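# Near-Optimal Landmark Points for Symmetric Indefinite Kernel Matrices on Arbitrary Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method approximates a kernel matrix from its columns at a few landmark points. For a symmetric $L$-Lipschitz kernel and $r$ landmarks that cover the data within distance $\delta$, Cai, Nagy and Xi bound the max norm error by $O(\sqrt r L\delta)$ plus a term involving the pseudoinverse of the landmark matrix. That term can be arbitrarily large. We remove it by reselecting the landmarks: some set of at most $2r$ data points always has error at most $26\sqrt rL\delta$. More generally, $2k$ landmarks come within a factor $26\sqrt k$ of the best rank-$k$ approximation in the max norm. The square root is optimal under any amount of oversampling. We then prove a lower bound for every individual dataset, which determines its worst-case Nyström error from its covering radii, up to a squared logarithm and a constant factor in the number of landmarks. Finally, we give a deterministic algorithm with error $O(\sqrt r\log(2r)L\delta)$ whose cost is linear in the number of data points, in any dimension.

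## 1. Introduction

A dataset $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ and a symmetric kernel $\kappa$ define the matrix $K=[\kappa(x_i,x_j)]$, which is often too large to form. The Nyström method [19] picks a small set $S$ of *landmark points* and uses

$$K\approx K_{XS}K_{SS}^+K_{SX}.\tag{1.1}$$

We denote the residual of (1.1) by $R_S$, with $R_\emptyset=K$.

Cai, Nagy and Xi [4] analyzed (1.1) without assuming that $K$ is symmetric positive semi-definite (SPSD). The geometric form of their main theorem states that, for an $L$-Lipschitz kernel and a set $Z\subset X$ of $r$ landmarks,

$$\|R_Z\|_{\max}\le(\sqrt2+2\sqrt r)L\delta_{X,Z}+\|K_{ZZ}^+\|\,rL^2\delta_{X,Z}^2,\qquad \delta_{X,Z}:=\max_{x\in X}\operatorname{dist}(x,Z).\tag{1.2}$$

The geometry of $Z$ does not control $\|K_{ZZ}^+\|$, so (1.2) does not show that good landmarks exist. This leaves three questions.

- **Question 1.** Can the landmarks always be chosen so that the last term of (1.2) is not needed?
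- **Question 2.** On a given dataset, what accuracy can the best landmarks guarantee?
- **Question 3.** Can such landmarks be found at a cost linear in $n$?

Our contributions are as follows.

1. **An error bound without the pseudoinverse.** For every $Z$ as above there is a set $S\subset X$ with $|S|\le 2r$ and
$$\|R_S\|_{\max}\le26\sqrt r\,L\delta_{X,Z}.$$
This follows from the bound $\|R_S\|_{\max}\le 26\sqrt k\,a_k(K)$ with $|S|\le2k$, valid for all symmetric matrices (Theorem 3.4). Here $a_k$ is the best rank-$k$ error in the max norm. The best earlier factor we know for an untruncated core is $4k$, even when rows and columns may be chosen independently.

2. **A lower bound for every dataset.** Let $\delta_k$ be the smallest covering radius achievable with $k$ data points. The worst-case error with $m$ optimal landmarks is $L\min_{k\le m}\sqrt k\,\delta_k$, up to a factor $O(\log^2 m)$ and a constant factor in $m$ (Corollary 4.5). If $\delta_k\asymp k^{-1/\nu}$ with $\nu\neq2$, the logarithm disappears. The factor $\sqrt r$ above cannot be reduced by any amount of oversampling (Corollary 4.6).

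3. **Linear complexity.** A deterministic algorithm attains the first bound up to a factor $O(\log 2r)$, at a cost linear in $n$ (Theorem 5.2 and Proposition 5.3).

Section 2 reviews earlier estimates. Sections 3 and 4 prove the upper and lower bounds, Section 5 presents the algorithm, and Section 6 concludes. We use the following notation.

- $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius, nuclear and entrywise max norms.
- $\sigma_1\ge\sigma_2\ge\cdots$ are singular values, and $a_k(A):=\min_{\operatorname{rank}B\le k}\|A-B\|_{\max}$.
- $\kappa$ is $L$-Lipschitz if $|\kappa(x,y)-\kappa(x',y')|\le L(|x-x'|^2+|y-y'|^2)^{1/2}$.
- $\delta_k:=\min\{\delta_{X,Z}:Z\subset X,\ 1\le|Z|\le k\}$.
- $S^c:=X\setminus S$, $\triangle$ is symmetric difference, and an empty determinant equals $1$.

## 2. Max norm estimates: SPSD and indefinite cases

For SPSD kernels, covering the data is enough. The residual is SPSD, and for every landmark $z$ its diagonal entry at $x$ is at most $\kappa(x,x)-2\kappa(x,z)+\kappa(z,z)$. Hence $\|R_Z\|_{\max}\le2L\delta_{X,Z}$. Jeong, Townsend and Wang [11] prove fill distance bounds of this kind for pivoted Cholesky factorization.

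For indefinite kernels, no choice of landmarks that ignores the kernel is safe. Fix $\emptyset\ne Z\subsetneq X$, put $f(x)=\operatorname{dist}(x,Z)$, and let $\kappa(x,y)=\eta+f(x)+f(y)$ with $\eta>0$. This kernel is $\sqrt2$-Lipschitz, and its residual $-f(x)f(y)/\eta$ is unbounded as $\eta\to0$. Any result that removes the last term of (1.2) must therefore allow the landmarks to change.

Estimate (1.2) is a corollary of [4, Theorem 3.2], which bounds the error by two marking errors $E_r$ and $\hat E_r$. In that theorem, the same pair of landmarks has to be used in all terms. With separate minimizations, both marking errors vanish for
$$K=\begin{bmatrix}1&0&1\\0&2&0\\1&0&2\end{bmatrix},\qquad Z=\{x_1,x_2\},$$
although the error is $1$. Cai, Chow and Xi [3, Theorem 2.2] give the version with a common pair and extend it to rectangular matrices. Their bound retains the pseudoinverse. Estimate (1.2) is not affected by this issue.

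Other work on indefinite matrices replaces the core $K_{SS}^+$. Nakatsukasa and Park [14] truncate it, and Chen, Nakatsukasa, Narendran and Park [5] compute a core by sketched least squares. Their estimates are in unitarily invariant norms.

The closest max norm results concern skeleton approximations $A_{:,I'}A_{II'}^{-1}A_{I,:}$, where $I$ and $I'$ may differ.

- With $k$ pivots, the error $(k+1)^2a_k$ is attainable [10, 16].
- With $2k-1$ pivots, Osinsky obtained $4k\,a_k$; see [18, Section 3].
- With $2k-1$ pivots, Ullrich [18] obtained $4k^{3/2}h_k$, where $h_k$ is a Hilbert number. He obtained $4k\,h_k$ for SPSD matrices and for truncated cores.
- For a truncated core, the order $\sqrt k\,a_k$ can be deduced from Osinsky and Zamarashkin [15].
- Gilles [9] proved the rate $k^{1/2-\alpha}$ for pivoted LU applied to $\alpha$-Hölder functions on a square.

For an indefinite matrix, these results do not provide $I=I'$, which (1.1) requires.

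## 3. Error estimates without the pseudoinverse

Fix $\tau>0$ and define the penalized volume
$$V(S):=\tau^{-|S|}\,|\det K_{SS}|,\qquad S\subset X.$$
We increase $V$ by local changes and let the size of $S$ vary. Schork and Gondzio [17] use such a penalty for nonsymmetric rank-revealing elimination.

The first lemma is known. It underlies the bounded principal pivot transforms of Mehrmann and Poloni [13], and it uses $1\times1$ and $2\times2$ pivots as in [2].

**Lemma 3.1.** *Let $V(S)>0$ and define the symmetric matrix*
$$P_S:=\begin{bmatrix}-\tau K_{SS}^{-1}&K_{SS}^{-1}K_{SS^c}\\ K_{S^cS}K_{SS}^{-1}&\tau^{-1}(R_S)_{S^cS^c}\end{bmatrix}.$$
*Then $V(S\triangle T)=V(S)\,|\det (P_S)_{TT}|$ for every $T\subset X$. If $\|P_S\|_{\max}>2$, then $V(S\triangle T)\ge\sqrt2\,V(S)$ for some $T$ with $|T|\le2$.*

*Proof.* Let $M_S$ have the columns of $K/\tau$ at the indices in $S$, and the columns of the identity elsewhere. Then $|\det M_S|=V(S)$. Block multiplication shows that $M_S^{-1}M_{S^c}$ equals $P_S$ with its first block column negated. The matrix $M_S^{-1}M_{S\triangle T}$ has the columns of $M_S^{-1}M_{S^c}$ at the indices in $T$, and those of the identity elsewhere. Taking determinants gives the identity.

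If a diagonal entry of $P_S$ has modulus at least $\sqrt2$, let $T$ consist of its index. Otherwise an off-diagonal entry has modulus above $2$, and the corresponding $2\times 2$ principal minor has modulus above $4-2=2$. ∎

Lemma 3.1 leads to a small residual but does not control $|S|$. The next two lemmas provide that control. In an indefinite matrix, all principal minors of a prescribed order can vanish, so we consider all orders at once. An imaginary shift prevents cancellation between positive and negative eigenvalues.

**Lemma 3.2.** *Let $A$ be real symmetric of order $s$, and let $1\le k\le s$. In $O(s^4)$ operations one can find an index set $T$, possibly empty, such that*
$$|\det A_{TT}|\ge\Big(\frac ks\Big)^k\Big(1-\frac ks\Big)^{s-k}\sigma_1(A)\cdots\sigma_k(A),\tag{3.1}$$
*where $0^0=1$.*

*Proof.* For $p\in[0,1]^s$, let $D_p=\operatorname{diag}(p)$ and
$$F(p):=\det(I-D_p+\mathrm i\,D_pA).$$
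Start with all $p_j=k/s$. If $\lambda_j$ are the eigenvalues of $A$, then
$$|F(p)|=\prod_{j=1}^s\Big|1-\frac ks+\mathrm i\,\frac ks\lambda_j\Big|.$$
Bound the $k$ factors with the largest $|\lambda_j|$ from below by the moduli of their imaginary parts, and the others by their real parts. This gives the right side of (3.1).

The variable $p_j$ occurs only in row $j$. Thus $F$ is affine in $p_j$, and $|F|$ is convex in $p_j$. We can therefore move $p_1,\dots,p_s$ in turn to $0$ or $1$ without decreasing $|F|$, using $2s$ determinants. The final $p$ is the indicator of a set $T$, and $|F(p)|=|\det A_{TT}|$. ∎

For $|T|>k$, let $g_k(T)$ be the geometric mean of $\sigma_{k+1}(K_{TT}),\dots,\sigma_{|T|}(K_{TT})$. It is at most their quadratic mean. By the Eckart–Young theorem, the sum of their squares is at most $\|(K-B)_{TT}\|_F^2$ whenever $\operatorname{rank}B\le k$. Hence
$$g_k(T)\le\frac{|T|}{\sqrt{|T|-k}}\,a_k(K).\tag{3.2}$$

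**Lemma 3.3.** *Suppose $k\ge1$, $|S|>2k$, $V(S)>0$ and $\tau\ge2e\,g_k(S)$. Then Lemma 3.2, applied to $K_{SS}/\tau$, returns a proper subset $S'\subset S$ with $V(S')>V(S)$.*

*Proof.* Let $s=|S|$. We have $(k/s)^k=(1+\frac{s-k}k)^{-k}\ge e^{-(s-k)}$ and $1-k/s>1/2$. Dividing (3.1) by $V(S)$ gives
$$\frac{V(S')}{V(S)}>\Big(\frac{\tau}{2e\,g_k(S)}\Big)^{s-k}\ge1.$$
In particular, $S'\ne S$. ∎

We can now prove the main upper bound.

**Theorem 3.4.** *Let $K$ be real symmetric, let $k\ge1$, and let $\tau>0$ satisfy*
$$\tau\ge2e\,g_k(T)\quad\text{for all }T\subset X\text{ with }|T|\in\{2k+1,2k+2\}.\tag{3.3}$$
*Then there is $S\subset X$ with $|S|\le2k$ such that $K_{SS}$ is nonsingular and*
$$\|R_S\|_{\max}\le2\tau,\qquad\|K_{XS}K_{SS}^{-1}\|_{\max}\le2,\qquad\|K_{SS}^{-1}\|_{\max}\le2/\tau.\tag{3.4}$$
*Condition (3.3) holds whenever $\tau\ge13\sqrt k\,a_k(K)$. In particular, some $S$ with $|S|\le 2k$ and $K_{SS}$ nonsingular satisfies*
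$$\|K-K_{XS}K_{SS}^{-1}K_{SX}\|_{\max}\le26\sqrt k\,a_k(K).\tag{3.5}$$

*Proof.* Start from $S=\emptyset$, for which $V(S)=1$. While $\|P_S\|_{\max}>2$, perform the following pass. First replace $S$ by the set $S\triangle T$ of Lemma 3.1, which has at most $2k+2$ points. Then apply Lemma 3.3, at most twice, until $|S|\le2k$. Condition (3.3) permits this.

Each pass multiplies $V$ by at least $\sqrt2$. By Hadamard's inequality,
$$V(S)\le\big(1+\sqrt{2k}\,\|K\|_{\max}/\tau\big)^{2k}\qquad\text{if }|S|\le2k.\tag{3.6}$$
The process therefore stops, with $|S|\le2k$, $V(S)\ge1$ and $\|P_S\|_{\max}\le2$. The rows and columns of $R_S$ indexed by $S$ vanish, and the rows of $K_{XS}K_{SS}^{-1}$ indexed by $S$ form the identity. Thus (3.4) can be read from the blocks of $P_S$.

For $s=2k+j$ with $j\in\{1,2\}$,
$$\frac{s^2}{k(s-k)}=4+\frac{j^2}{k(k+j)}\le\frac{16}3.$$
Since $2e\sqrt{16/3}<13$, inequality (3.2) shows that $\tau\ge13\sqrt k\,a_k(K)$ implies (3.3). This proves (3.5) when $a_k(K)>0$. When $a_k(K)=0$, let $\tau\to0$ and use the fact that there are finitely many sets $S$. ∎

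The proof is constructive. Given $\tau$, it makes at most $4k\log_2(1+\sqrt{2k}\|K\|_{\max}/\tau)$ passes, each of cost $O(n^2k+k^4)$.

The next corollary answers Question 1.

**Corollary 3.5.** *Let $\kappa$ be symmetric and $L$-Lipschitz, and let $Z\subset X$ have $r\ge 1$ points. There is $S\subset X$ with $|S|\le2r$ and*
$$\|R_S\|_{\max}\le26\sqrt r\,L\delta_{X,Z}.$$

*Proof.* Let $\pi(x)$ be a point of $Z$ nearest to $x$. The matrix $[\kappa(\pi(x),y)]_{x,y\in X}$ has at most $r$ distinct rows, so $a_r(K)\le L\delta_{X,Z}$. Apply (3.5). ∎

Theorem 3.4 also improves the order of the skeleton estimates in Section 2. The Hilbert number $h_k(A)$ is the supremum of $\sigma_{k+1}(BAC)$ over all $B,C$ with $\|B\|_{\ell_\infty\to\ell_2}\le1$ and $\|C\|_{\ell_2\to\ell_1}\le1$. Taking scaled coordinate maps for $B$ and $C$ shows that every $p\times q$ submatrix $A'$ satisfies $\sigma_{k+1}(A')\le\sqrt{pq}\,h_k(A)$ [18, Lemma 2].

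**Corollary 3.6.** *For every real matrix $A$ and every $k\ge1$, there is a nonsingular submatrix $A_{II'}$ of order at most $2k$, possibly empty, with*
$$\|A-A_{:,I'}A_{II'}^{-1}A_{I,:}\|_{\max}\le\min\big\{37\sqrt k\,a_k(A),\ 11\sigma_{k+1}(A),\ 11(2k+1)h_k(A)\big\}.$$

*Proof.* Apply Theorem 3.4, with $2k$ in place of $k$, to $K=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$. We have $a_{2k}(K)\le a_k(A)$. A set $T$ with $|T|\le4k+2$ selects a $p\times q$ submatrix $A'$ of $A$ with $\sqrt{pq}\le2k+1$. The nonzero singular values of $K_{TT}$ are those of $A'$, each repeated twice. Hence
$$g_{2k}(T)\le\sigma_{k+1}(A')\le\min\{\sigma_{k+1}(A),(2k+1)h_k(A)\}.$$
Since $26\sqrt2<37$ and $4e<11$, condition (3.3) holds when $2\tau$ equals the stated minimum. If that minimum is zero, let $\tau\to0$.

Nonsingularity of $K_{SS}$ forces $S$ to consist of equally many rows $I$ and columns $I'$, with $A_{II'}$ nonsingular. The skeleton residual is then the upper right block of $R_S$. ∎

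## 4. Lower bounds for arbitrary datasets

In this section we construct, on any dataset, a Lipschitz kernel for which every choice of landmarks has a large error.

The construction compares normalized traces on consecutive dyadic levels. This idea comes from the counterexamples of Enflo [7] and Davie [6] to the approximation property. Those counterexamples already yield continuous kernels that cannot be uniformly approximated by combinations of products of their own sections. To obtain a bound for a given dataset and a given number of landmarks, we add three ingredients: explicit frames, a multilevel basis on the dataset, and the identity $\operatorname{tr}(K_{SS}^+K_{SS})=\operatorname{rank}K_{SS}$.

### 4.1. Incoherent frames

Put $N_j=2^{j+1}$ for $j\ge0$. We use quadratic phases, a classical source of incoherent bases [1].

**Lemma 4.1.** *There are real orthogonal matrices $W_j$ of order $N_j$ such that $W_j^2=W_{j-1}\otimes I_2$ for $j\ge1$, and*
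$$\|W_j^a\|_{\max}\le4/\sqrt{N_j}\qquad\text{for }j\ge0\text{ and integers }1\le|a|\le6.$$

*Proof.* Let $q=2^j$ and $\omega=e^{2\pi\mathrm i/q}$. Let $\Omega_j$ be the unitary circulant matrix with eigenvalues $\omega^{t^2}$, $0\le t<q$, so that
$$(\Omega_j^a)_{bc}=\frac1q\sum_{t=0}^{q-1}\omega^{at^2+(b-c)t},\qquad 0\le b,c<q.$$
Expanding the squared modulus gives, for $1\le|a|\le6$,
$$|(\Omega_j^a)_{bc}|^2\le\frac1{q^2}\sum_{h=0}^{q-1}\Big|\sum_{t=0}^{q-1}\omega^{2aht}\Big|=\frac{\gcd(2a,q)}q\le\frac8q=\frac{16}{N_j}.$$

For $j\ge1$, the sequence $\omega^{2t^2}$ has period $q/2$. Thus $(\Omega_j^2)_{bc}$ vanishes when $b-c$ is odd, and equals $(\Omega_{j-1})_{\lfloor b/2\rfloor,\lfloor c/2\rfloor}$ otherwise. That is, $\Omega_j^2=\Omega_{j-1}\otimes I_2$. Now take
$$W_j=\begin{bmatrix}\operatorname{Re}\Omega_j&-\operatorname{Im}\Omega_j\\ \operatorname{Im}\Omega_j&\operatorname{Re}\Omega_j\end{bmatrix}.$$
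This passage to real matrices respects products, adjoints and the operation $\otimes I_2$, and it does not increase the max norm. ∎

Fix $J\ge0$. Let $\mathcal H=\bigoplus_{j=0}^J\mathbb R^{N_j}$ and $\Gamma=\bigoplus_{j=0}^J(-1)^jI_{N_j}$. Define
$$C_j=W_{j-1}^3\otimes[1\ \ 0]+W_{j-1}^5\otimes[0\ \ 1],\qquad
\Phi_j=\begin{bmatrix}C_j&-C_jW_j^2\\ I&W_j^2\end{bmatrix}.$$
We regard the $2N_j$ columns of $\Phi_j$ as vectors in $\mathcal H$, with the upper block in summand $j-1$ and the lower block in summand $j$. For $j=0$ the upper block is omitted. Denote these vectors by $\phi_p$, $p\in\mathcal P_j$, where the index sets $\mathcal P_j$ are disjoint, and call $j$ their *level*.

**Lemma 4.2.** *The vectors $\phi_p$ have the following properties.*

1. *For $p\in\mathcal P_j$ and $q\in\mathcal P_i$, we have $|\phi_p^T\Gamma\phi_q|\le10/\sqrt{N_j}$. This product is zero if $|i-j|>1$.*
2. *If a real matrix $Q$ on $\mathcal H$ satisfies $\operatorname{tr}(\Gamma Q)\ge\frac12\dim\mathcal H$, then*
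$$\sum_{j=0}^J\max_{p\in\mathcal P_j}|\phi_p^TQ\phi_p|\ge\frac12.$$

*Proof.* By Lemma 4.1,
$$C_jW_j^2=W_{j-1}^4\otimes[1\ \ 0]+W_{j-1}^6\otimes[0\ \ 1].$$
Up to sign, the nonzero components of the vectors $\phi_p$ in summand $j$ are therefore the columns of $W_j^0,W_j^2$ from level $j$ and, if $j<J$, the columns of $W_j^3,\dots,W_j^6$ from level $j+1$. Each pair of an exponent and a column index occurs once. Hence the components of two vectors with different indices have inner product at most $4/\sqrt{N_j}$ in modulus.

For $p\in\mathcal P_j$ and $q\ne p$, only summands $j-1$ and $j$ contribute to $\phi_p^T\Gamma\phi_q$. The total is at most $(4\sqrt2+4)/\sqrt{N_j}<10/\sqrt{N_j}$ in modulus. For $q=p$ and $j\ge1$, the two contributions are $1$ and $-1$, and they cancel. For $q=p$ and $j=0$, the product is $1<10/\sqrt{N_0}$. Levels that differ by more than one share no summand. This proves the first property.

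Since $C_jC_j^T=2I$, we have $\Phi_j\Phi_j^T=\operatorname{diag}(4I,2I)$ for $j\ge1$. Also $\Phi_0\Phi_0^T=2I$. Let $Q_j$ be the diagonal blocks of $Q$, and set $u_j=(-1)^j\operatorname{tr}(Q_j)/N_j$ and $u_{-1}=0$. Then
$$\frac1{2N_j}\sum_{p\in\mathcal P_j}\phi_p^TQ\phi_p=(-1)^j(u_j-u_{j-1}).$$
The hypothesis says that $\sum_jN_ju_j\ge\frac12\sum_jN_j$, so some $u_j$ is at least $1/2$. Therefore $\sum_j|u_j-u_{j-1}|\ge1/2$, which gives the second property. ∎

### 4.2. Multilevel hat functions

Let $\varrho_0\ge\dots\ge\varrho_J>0$. Suppose each index $p$ is assigned a point $z_p\in X$ such that, for every $j$,
$$|z_p-z_q|\ge\varrho_j\quad\text{whenever }p\ne q\text{ both have level at most }j.\tag{4.1}$$
For $p\in\mathcal P_j$, let $O_p$ be the open ball of radius $\varrho_j/8$ about $z_p$, and let
$$\psi_p(x)=\max\{0,\ 1-8|x-z_p|/\varrho_j\}.$$
Balls of the same level are disjoint. Balls of different levels may overlap, but the coefficients of an expansion in the $\psi_p$ are still controlled by its values on $X$.

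**Lemma 4.3.** *If $f=\sum_pc_p\psi_p$, then $\max_p|c_p|\le4\max_{x\in X}|f(x)|$.*

*Proof.* Let $c=\max_p|c_p|$ and $b=\max_X|f|$. Let $f_j$ be the partial sum over levels at most $j$, with $f_{-1}=0$. Fix $p\in\mathcal P_j$. By (4.1), every other hat function of level at least $j$ vanishes at $z_p$, so
$$c_p=f(z_p)-f_{j-1}(z_p).\tag{4.2}$$

Consider the balls $O_q$ of levels below $j$ that meet $O_p$. If such a ball has level $i$, then $\varrho_j\le|z_p-z_q|\le\varrho_i/4$. If two different such balls have levels $i'\le i$, then (4.1) and the triangle inequality give $\varrho_i\le\varrho_i/4+\varrho_{i'}/4$, so $\varrho_i\le\varrho_{i'}/3$. The sum of $\varrho_j/\varrho_i$ over all these balls is thus at most $\frac14(1+\frac13+\frac19+\cdots)=\frac38$.

For $x\in O_p$ and $q\in\mathcal P_i$, we have $|\psi_q(x)-\psi_q(z_p)|\le\varrho_j/\varrho_i$, and the difference is zero if $O_q$ misses $O_p$. Consequently
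$$|f_{j-1}(x)-f_{j-1}(z_p)|\le3c/8\qquad(x\in O_p).$$
On $O_p$, equation (4.2) gives the convex combination
$$f_j(x)=(1-\psi_p(x))f_{j-1}(x)+\psi_p(x)\big[f(z_p)+f_{j-1}(x)-f_{j-1}(z_p)\big].$$
Outside the balls of level $j$, we have $f_j=f_{j-1}$. By induction, $|f_j|\le b+3c/8$ everywhere. Now (4.2) yields $c\le2b+3c/8$, so $c\le16b/5$. ∎

### 4.3. The worst-case error of a dataset

Define
$$\theta_j:=2^{j/2}\delta_{2^j},\qquad\Delta_s:=\min_{1\le 2^j\le s}\theta_j,\qquad\Theta_s:=\Big(\sum_{1\le2^j\le s}\theta_j^{-1/2}\Big)^{-2}.$$
These numbers depend only on $X$. For $1\le s<n$ they are positive, and $\Theta_s\ge\Delta_s/\log_2^2(2s)$.

**Theorem 4.4.** *Let $m\ge1$ be an integer, let $L>0$, and let $X\subset\mathbb R^d$ have more than $8m$ points. There is a symmetric $L$-Lipschitz kernel on $\mathbb R^d\times\mathbb R^d$ with the following property. For all finite $S,S'\subset\mathbb R^d$ and all real matrices $U$ with $\operatorname{tr}(UK_{S'S})\le m$,*
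$$\|K-K_{XS}UK_{S'X}\|_{\max}\ge2^{-16}L\,\Theta_{8m}.$$
*In particular, this lower bound holds for $\|R_S\|_{\max}$ whenever $|S|\le m$.*

*Proof.* Let $J=\lfloor\log_2m\rfloor$, so that $\dim\mathcal H=2^{J+2}-2\ge2m$.

Order $X$ by farthest point sampling. The $(l+1)$st point is at distance at least $\delta_l$ from all its predecessors. Assign the points in this order to $\mathcal P_0,\dots,\mathcal P_J$. Levels $0$ to $j$ use $2^{j+3}-4$ points, so (4.1) holds with $\varrho_j=\delta_{2^{j+3}}>0$. Put
$$b_j=\sqrt{N_j}\,\varrho_j=\tfrac12\theta_{j+3},\qquad\Sigma=\sum_{j=0}^Jb_j^{-1/2},\qquad t=\frac L{340\,\Sigma},\qquad w_j=t\min_{|i-j|\le1}b_i^{1/2},$$
where $i$ ranges over $0,\dots,J$. Then
$$\Sigma^{-2}\ge\tfrac12\Theta_{8m},\qquad\sum_jw_j^{-1}\le3\Sigma/t,\qquad\sqrt{w_iw_j}\le t\,b_j^{1/2}\ \text{ if }|i-j|\le1.\tag{4.3}$$
Define the symmetric kernel
$$\kappa(x,y)=\phi(x)^T\Gamma\phi(y),\qquad\phi(x)=\sum_{j=0}^J\sqrt{w_j}\sum_{p\in\mathcal P_j}\psi_p(x)\phi_p.$$

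We first check the Lipschitz constant. For fixed $y$, we have $\kappa(\cdot,y)=\sum_pc_p\psi_p$, where $c_p=\sqrt{w_j}\,\phi_p^T\Gamma\phi(y)$ for $p\in\mathcal P_j$. At most one hat function of each level is nonzero at $y$. Lemma 4.2(1) and (4.3) therefore give
$$|c_p|\le30\,t\,b_j^{1/2}/\sqrt{N_j}.$$
The balls of level $j$ are disjoint, so the sum over that level has Lipschitz constant at most $8\varrho_j^{-1}\max_{p\in\mathcal P_j}|c_p|\le240\,t\,b_j^{-1/2}$. Thus $\kappa(\cdot,y)$ has Lipschitz constant at most $240\,t\Sigma$. By symmetry, the joint constant is at most $240\sqrt2\,t\Sigma\le L$.

Next we bound the error. Let $F_S$ be the matrix with columns $\phi(z)$, $z\in S$. The entries of $R=K-K_{XS}UK_{S'X}$ are $\phi(x)^TQ\phi(y)$, where
$$Q=\Gamma-\Gamma F_SUF_{S'}^T\Gamma.$$
Since $\Gamma^2=I$ and $K_{S'S}=F_{S'}^T\Gamma F_S$,
$$\operatorname{tr}(\Gamma Q)=\dim\mathcal H-\operatorname{tr}(UK_{S'S})\ge\tfrac12\dim\mathcal H.$$

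For $p\in\mathcal P_j$, the coefficient of $\psi_p(x)\psi_p(y)$ in $\phi(x)^TQ\phi(y)$ is $w_j\phi_p^TQ\phi_p$. Applying Lemma 4.3 in each variable shows that its modulus is at most $16\|R\|_{\max}$. Lemma 4.2(2) and (4.3) now give
$$\frac12\le16\|R\|_{\max}\sum_jw_j^{-1}\le\frac{48\cdot340\,\Sigma^2}{L}\|R\|_{\max}.$$
Hence $\|R\|_{\max}\ge L\Theta_{8m}/65280\ge2^{-16}L\Theta_{8m}$. The last assertion follows from $\operatorname{tr}(K_{SS}^+K_{SS})\le|S|$. ∎

*Remark.* Theorem 4.4 allows landmarks outside $X$, such as $k$-means centers. It also covers the $\epsilon$-pseudoinverse and $\epsilon$-QR cores tested in [4] with at most $m$ landmarks, and rank-$m$ truncation of the core for any number of landmarks. In each case $UK_{SS}$ is a projector of rank at most $m$. The theorem need not apply to least squares cores such as those of [5].

To answer Question 2, define
$$\mathcal E_m(X):=\sup_\kappa\ \min_{S\subset X,\ |S|\le m}\|R_S\|_{\max},$$
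where the supremum is over symmetric $1$-Lipschitz kernels.

**Corollary 4.5.** *For $m\ge2$ and every dataset with more than $8m$ points,*
$$\frac{2^{-16}\Delta_{8m}}{\log_2^2(16m)}\le2^{-16}\Theta_{8m}\le\mathcal E_m(X)\le26\,\Delta_{m/2}.$$
*If $c_1k^{-1/\nu}\le\delta_k\le c_2k^{-1/\nu}$ for $1\le k\le8m$, then, with constants depending only on $c_1,c_2,\nu>0$,*
$$\mathcal E_m(X)\asymp\begin{cases}m^{1/2-1/\nu},&\nu<2,\\ 1,&\nu>2.\end{cases}$$

*Proof.* The lower bound is Theorem 4.4. For the upper bound, apply Corollary 3.5 to an optimal covering set of size $2^j\le m/2$, and minimize over $j$. Under the power law, $\theta_j\asymp2^{j(1/2-1/\nu)}$. For $\nu\neq 2$, the sum defining $\Theta_{8m}$ is comparable to a geometric sum, and hence to its largest term. ∎

On a fine grid in an interval, the worst-case error is thus of order $m^{-1/2}$. Since Theorem 4.4 allows $S\ne S'$, no pivoting rule improves the Lipschitz rate of [9]. On a fine grid in $[0,1]^d$ with $d\ge3$, the worst-case error stays bounded away from zero for all $m<n/8$. For SPSD kernels on the same grids, it is $O(m^{-1/d})$.

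Finally, we show that oversampling cannot remove the square root in (3.5) or Corollary 3.5.

**Corollary 4.6.** *There is an absolute constant $c>0$ with the following property. For all $r,m\ge1$, there are a dataset $X$, an $r$-point subset $Z$ and a symmetric $1$-Lipschitz kernel such that every $S$ with $|S|\le m$ satisfies*
$$\|R_S\|_{\max}\ge c\sqrt r\,\delta_{X,Z}\ge c\sqrt r\,a_r(K),\qquad\text{with }\delta_{X,Z}>0.$$

*Proof.* Take orthonormal vectors $\xi_0,\dots,\xi_{8m}$. Let $Z=\{\xi_0,2\xi_0,\dots,r\xi_0\}$ and $X=Z\cup\{\xi_1,\dots,\xi_{8m}\}$, so that $\delta_{X,Z}=\sqrt2$.

For $k\le8m$ we have $\delta_k\ge1$. A ball of radius $\delta_k$ contains at most $2\delta_k+1\le3\delta_k$ points of $Z$, so also $\delta_k\ge r/(3k)$. Hence $\theta_j\ge\frac13\max\{2^{j/2},r2^{-j/2}\}$ for $2^j\le8m$. Splitting the sum at $2^j=r$ gives
$$\sum_{2^j\le8m}\theta_j^{-1/2}\le\frac{2\sqrt3}{1-2^{-1/4}}\,r^{-1/4}\le22\,r^{-1/4}.$$
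Thus $\Theta_{8m}\ge\sqrt r/484$, and Theorem 4.4 gives the first inequality. The second was shown in the proof of Corollary 3.5. ∎

## 5. Landmark selection in linear complexity

The procedure of Section 3 inspects all $n^2$ residual entries. Inspecting only the diagonal is not enough, because an indefinite residual can be large and have zero diagonal. We now replace the inspection by a test whose cost is linear in $n$. Costs are in exact arithmetic, and a symmetric eigendecomposition of order $s$ counts as $O(s^3)$ operations.

### 5.1. A residual test

The test either certifies that a low-rank matrix has small entries or finds a small principal submatrix with large nuclear norm. It is an algorithmic form of the duality between the factorization norm $\gamma_2$ and weighted nuclear norms [12]. Its first phase is the standard exchange method for D-optimal design [8].

**Lemma 5.1.** *Let $M=F\Lambda F^T$, where $F\in\mathbb R^{n\times\rho}$ has rank $\rho\ge1$ and $\Lambda$ is symmetric. Given $\gamma>0$, in $O(n\rho^3\log2\rho)$ operations one can either certify that $\|M\|_{\max}\le\gamma$, or find a list $Y$ of $6\rho$ indices, with repetitions allowed, such that $\|M_{YY}\|_*\ge\gamma|Y|/4$.*

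*Proof.* Let $f_x^T$ be the rows of $F$. For the current list $Y$, write $C=\sum_{y\in Y}f_yf_y^T$.

We first find a list of length $3\rho$ with
$$f_x^TC^{-1}f_x\le1\quad\text{for all }x.\tag{5.1}$$
Pivoted Gram–Schmidt selects $\rho$ rows with successive residual lengths $d_1,\dots,d_\rho>0$. It also gives an orthonormal basis $q_i$ with $|q_i^Tf_x|\le d_i$ for all $x$. Listing each selected row three times gives $\det C=3^\rho\prod_i d_i^2$. By Hadamard's inequality in this basis, every list of length $3\rho$ has $\det C\le(3\rho)^\rho\prod_i d_i^2$.

If some $x$ violates (5.1), append it. This more than doubles $\det C$. In the longer list the numbers $f_y^TC^{-1}f_y$ sum to $\rho$, so one of them is below $1/3$. Deleting that entry multiplies $\det C$ by more than $2/3$. Thus (5.1) holds after at most $\rho\log_{4/3}\rho$ exchanges. It remains true when further indices are appended.

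Now put $v_x=C^{-1/2}f_x$, $G=C^{1/2}\Lambda C^{1/2}$ and $|G|=(G^2)^{1/2}$. Then $M_{xy}=v_x^TGv_y$. Since $\sum_{y\in Y}v_yv_y^T=I$, we also have $\|M_{YY}\|_*=\|G\|_*$. If $v_x^T|G|v_x\le\gamma$ for all $x$, the Cauchy–Schwarz inequality certifies that $\|M\|_{\max}\le\gamma$.

Otherwise append an index whose vector $v$ has $v^T|G|v>\gamma$. The new nuclear norm is $\|HGH\|_*$, where
$$H=(I+vv^T)^{1/2}=I+\beta vv^T,\qquad\beta=\frac1{1+\sqrt{1+|v|^2}}\in\big[\sqrt2-1,\tfrac12\big].$$
Here we used $|v|\le1$, which is (5.1). Since $\|\operatorname{sgn}G\|\le1$,
$$\begin{aligned}
\|HGH\|_*&\ge\operatorname{tr}\big((\operatorname{sgn}G)HGH\big)\\
&=\|G\|_*+2\beta\,v^T|G|v+\beta^2(v^TGv)\big(v^T(\operatorname{sgn}G)v\big)\\
&\ge\|G\|_*+(2\beta-\beta^2)\,v^T|G|v\ \ge\ \|G\|_*+\gamma/2.
\end{aligned}$$
Recompute $C$ and repeat. If $3\rho$ such steps produce no certificate, the list has length $6\rho$ and $\|M_{YY}\|_*\ge3\rho\gamma/2$. Each step of either phase costs $O(n\rho^2)$. ∎

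### 5.2. The selection algorithm

The algorithm starts from any covering set $Z$, for example one produced by the anchor net method of [4].

**Algorithm 5.1** (Landmark reselection).

*Input:* a dataset $X$, a symmetric $L$-Lipschitz kernel, and $Z\subset X$ with $|Z|=r\ge1$ and $L\delta_{X,Z}>0$.

*Output:* landmark points $S$.

1. For each $x\in X$, find a nearest point $\pi(x)\in Z$. Store $B=[\kappa(\pi(x),\pi(y))]$ as $\Pi K_{ZZ}\Pi^T$, where $\Pi$ is the $n\times r$ indicator matrix of $\pi$.
2. Set $\epsilon=\sqrt2L\delta_{X,Z}$, $\ \tau=25\sqrt r\,\epsilon$, $\ \ell=1+\ln(3r)$, $\ \gamma=22\ell\tau$ and $S=\emptyset$.
3. Apply Lemma 5.1 to $M=B-K_{XS}K_{SS}^{-1}K_{SX}$, taking for $F$ an orthonormal basis of the range of $[\Pi\ \ K_{XS}]$. If it certifies $\|M\|_{\max}\le\gamma$, return $S$.
4. Otherwise let $Y$ be the list found. Set $A=(R_S)_{YY}/\tau$, and choose $t$ with $\sigma_t(A)\ge2e|Y|/t$.
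5. Apply Lemma 3.2 to $A$ with $k=t$, and add the resulting points to $S$.
6. While $|S|>2r$, apply Lemma 3.3 with $k=r$. Then go to Step 3.

**Theorem 5.2.** *Algorithm 5.1 is well defined and terminates. Its output satisfies $|S|\le2r$ and*
$$\|R_S\|_{\max}\le780\sqrt r\,(1+\ln 3r)\,L\delta_{X,Z}.$$

*Proof.* We show that $|S|\le2r$ and $V(S)\ge1$ at each visit to Step 3, and that $V$ at least doubles between visits. The first two statements hold initially.

The Lipschitz condition gives $\|M-R_S\|_{\max}=\|B-K\|_{\max}\le\epsilon$. The matrix $F$ has $\rho\le3r$ columns. Suppose Step 3 finds a list $Y$, and put $N=|Y|=6\rho$. The sum of the $\rho$ largest singular values is a norm bounded by $\sqrt\rho\,\|\cdot\|_F$, and $\operatorname{rank}M_{YY}\le\rho$. Therefore
$$\sum_{t=1}^\rho\sigma_t(A)\ge\frac{\|M_{YY}\|_*-\sqrt\rho\,N\epsilon}\tau\ge N\Big(\frac{11}2\ell-\frac{\sqrt3}{25}\Big)>2eN\ell\ge\sum_{t=1}^\rho\frac{2eN}t,$$
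where the strict inequality uses $\ell\ge2$. So the index $t$ in Step 4 exists.

Since $(1-t/N)^{N-t}\ge e^{-t}$, Lemma 3.2 returns a sublist $T$ with
$$|\det A_{TT}|\ge\Big(\frac{t\,\sigma_t(A)}{eN}\Big)^t\ge2.$$
This determinant is nonzero, so $T$ contains no repeated point and no point of $S$. Lemma 3.1 gives $V(S\cup T)\ge2V(S)$, and $|S\cup T|\le2r+18r=20r$.

The function $s/\sqrt{s-r}$ increases for $s\ge2r$, and $a_r(K)\le\epsilon$. By (3.2), every set $S'$ with $2r<|S'|\le20r$ therefore satisfies
$$2e\,g_r(S')\le\frac{40e}{\sqrt{19}}\sqrt r\,\epsilon<\tau.$$
Thus Step 6 is valid. It restores $|S|\le2r$ without decreasing $V$.

Termination follows from (3.6). On return,
$$\|R_S\|_{\max}\le\gamma+\epsilon\le551\sqrt2\,\sqrt r\,\ell\,L\delta_{X,Z},$$
and $551\sqrt2<780$. ∎

**Proposition 5.3.** *Step 1 of Algorithm 5.1 costs $O(dnr)$ operations and $r^2$ kernel evaluations. The algorithm then makes at most*
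$$1+2r\log_2\Big(1+\frac{\|K\|_{\max}}{L\delta_{X,Z}}\Big)$$
*passes through Steps 3–6. Each pass uses $O(nr)$ kernel evaluations and $O(nr^4)$ other operations.*

*Proof.* Step 1 computes $nr$ distances and the matrix $K_{ZZ}$. The number of passes follows from (3.6), the doubling of $V$, and $\sqrt{2r}/\tau\le1/(L\delta_{X,Z})$.

A pass reads only $K_{XS}$ and $K_{YY}$. Factoring $M$ costs $O(nr^2)$, and Lemma 5.1 costs $O(nr^3\log2r)$. Steps 4–6 use Lemma 3.2 at most $18r+1$ times on matrices of order at most $20r$, which costs $O(r^5)$. Since $r\le n$, the total is $O(nr^4)$. ∎

## 6. Conclusion

The pseudoinverse term in the estimate of Cai, Nagy and Xi can be removed by reselecting at most twice as many landmarks, with no change to the Nyström formula. The factor $\sqrt r$ in their estimate cannot be removed. For Lipschitz kernels, the worst-case error on any dataset is governed by $\min_k\sqrt k\,\delta_k$, whereas for SPSD kernels it is bounded by a multiple of $\delta_k$.

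Two logarithmic gaps remain open. The bounds of Corollary 4.5 can differ by a factor $\log^2m$, as they do for planar grids. The algorithm of Section 5 loses a factor $\log r$ relative to Corollary 3.5. We have not optimized the constants or tested the algorithms numerically.

## References

[1] W. O. Alltop, *Complex sequences with low periodic correlations*, IEEE Trans. Inform. Theory, 26 (1980).

[2] J. R. Bunch and B. N. Parlett, *Direct methods for solving symmetric indefinite systems of linear equations*, SIAM J. Numer. Anal., 8 (1971).

[3] D. Cai, E. Chow and Y. Xi, *Data-driven linear complexity low-rank approximation of general kernel matrices: a geometric approach*, arXiv:2212.12674.

[4] D. Cai, J. Nagy and Y. Xi, *Fast deterministic approximation of symmetric indefinite kernel matrices with high dimensional datasets*, arXiv:2102.05215.

[5] Y. Chen, Y. Nakatsukasa, A. Narendran and T. Park, *Nyström method for symmetric indefinite matrices*, arXiv:2608.20531.

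[6] A. M. Davie, *The Banach approximation problem*, J. Approx. Theory, 13 (1975).

[7] P. Enflo, *A counterexample to the approximation problem in Banach spaces*, Acta Math., 130 (1973).

[8] V. V. Fedorov, *Theory of Optimal Experiments*, Academic Press, 1972.

[9] M. A. Gilles, *Convergence rates for pivoted QR and LU*, arXiv:2607.26863.

[10] S. A. Goreinov and E. E. Tyrtyshnikov, *Quasioptimality of skeleton approximation of a matrix in the Chebyshev norm*, Dokl. Math., 83 (2011).

[11] S. Jeong, A. Townsend and C. Wang, *Convergence of pivoted Cholesky for Lipschitz kernels*, arXiv:2509.13582.

[12] T. Lee, A. Shraibman and R. Špalek, *A direct product theorem for discrepancy*, IEEE Conference on Computational Complexity, 2008.

[13] V. Mehrmann and F. Poloni, *Doubling algorithms with permuted Lagrangian graph bases*, SIAM J. Matrix Anal. Appl., 33 (2012).

[14] Y. Nakatsukasa and T. Park, *Randomized low-rank approximation for symmetric indefinite matrices*, arXiv:2212.01127.

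[15] A. I. Osinsky and N. L. Zamarashkin, *Pseudo-skeleton approximations with better accuracy estimates*, Linear Algebra Appl., 537 (2018).

[16] J. Schneider, *Error estimates for two-dimensional cross approximation*, J. Approx. Theory, 162 (2010).

[17] L. Schork and J. Gondzio, *Rank revealing Gaussian elimination by the maximum volume concept*, Linear Algebra Appl., 592 (2020).

[18] M. Ullrich, *Skeleton approximation in the Chebyshev norm and Hilbert numbers*, arXiv:2612.08098.

[19] C. K. I. Williams and M. Seeger, *Using the Nyström method to speed up kernel machines*, Advances in Neural Information Processing Systems 13, 2001.
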